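\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\AF}{\mathcal A_{\mathcal F}}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fX}{\mathfrak X}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fH}{\mathfrak H}
\newcommand{\ii}{\mathbf i}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
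\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Interpolation, Approximation and Controllability\\
under Translation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Li, Lin and Shen proved that an affine invariant family of Lipschitz
vector fields on $\R^d$ interpolates all finite data sets by its flows if and
only if it is non-linear. We characterise universal interpolation when the
family is invariant only under translations and change of sign, as for a
residual network with frozen weight matrices. For $d\ge2$, it holds if and only
if the family is non-linear and does not preserve the cosets of any proper
non-zero closed subgroup of $\R^d$. In particular, approximate control of three
points implies exact control of any finite number. We also determine the gap
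between interpolation and approximation for these families: universal
approximation in $L^p$ holds if and only if universal interpolation holds and
no measure $e^{a\cdot x}dx$ is invariant. A similar criterion governs the
uniform approximation of diffeomorphisms. The results follow from a
classification of the closed Lie algebras that such interpolating families
generate.
\end{abstract}

\noindent\textbf{Key words.} deep neural networks, ensemble controllability,
universal interpolation, universal approximation, translation invariance

\smallskip
\noindent\textbf{MSC codes.} 93B05, 41A05, 68T07, 17B66

\section{Introduction}

A deep network produces a complicated map by composing many simple ones. To
understand what composition contributes, it is natural to ask how little
freedom a single layer may have if the network is to remain fully expressive.
For residual networks (ResNets) this is a question in control theory. Treating
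depth as time~\cite{E} leads to the system
\begin{equation}\label{eq:resnet}
 \dot x(t)=W(t)\sigma\big(A(t)x(t)+b(t)\big),\qquad x(t)\in\R^d,
\end{equation}
in which the weights $W,A$ and the bias $b$ are controls and the network is the
flow map.

Two measures of expressiveness are in common use. The \emph{universal
interpolation property} (UIP) asks that any finite list of distinct inputs can
be carried to any list of distinct targets by one flow map. The \emph{universal
approximation property} (UAP) asks that flow maps be dense in a space of
functions. They were established for particular activations and vector fields
in~\cite{CLT,LLS,RZ,TG}. Cheng, Li, Lin and Shen~\cite{CLLS} then proved a
general theorem: if a family of Lipschitz vector fields is closed under all
substitutions $f\mapsto Wf(A\cdot-b)$, then UIP holds exactly when the family
is non-linear. They also showed that, for general control systems, neither of
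UIP and UAP implies the other.

Later work reduced the affine freedom, to diagonal matrices or to one fixed
non-linear field used together with all affine fields~\cite{DC,CD,CT}. In these
settings the state can still be rescaled, and the proofs rely on this. They do
not apply when the matrices in~\eqref{eq:resnet} are frozen.

In this paper we remove the matrices from the hypothesis. We assume only that
the family is closed under
\[
 f\longmapsto \pm f(\cdot-b),\qquad b\in\R^d .
\]
Our first result (Theorem~\ref{thm:uip}) characterises UIP for all such
families of Lipschitz fields. Apart from linearity there is exactly one
obstruction, an invariant partition of $\R^d$ into cosets of a closed subgroup.
For a ResNet with frozen weights and any of the usual activations, the criterion
says that $W$ and $A$ have rank $d$ and $AW$ is irreducible
(Corollary~\ref{cor:frozen}).

Our second result (Theorem~\ref{thm:uap}) characterises UAP in the same
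generality. Here UAP implies UIP, and the converse fails only when a weighted
volume $e^{a\cdot x}dx$ is conserved. Both results come from
Theorem~\ref{thm:lie}, which shows that in the absence of the two obstructions
the family generates one of five types of closed Lie algebra.

\section{Formulation and Results}

We first fix the setting and the properties to be studied, and then state the
results and compare them with earlier work. Throughout, $d\ge2$.

\subsection{Control system and flow map}

A \emph{control family} is a non-empty set $\cF$ of globally Lipschitz vector
fields on $\R^d$. No smoothness and no common Lipschitz constant are assumed.
We write $\varphi^f_t$ for the time-$t$ flow map of $\dot x=f(x)$. The
\emph{attainable set} under piecewise constant controls is
\[
 \AF=\big\{\varphi^{f_k}_{t_k}\circ\dots\circ\varphi^{f_1}_{t_1}\ \big|\
 k\ge1,\ f_j\in\cF,\ t_j\ge0\big\}.
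\]
The family is \emph{symmetric} if $-f\in\cF$ for all $f\in\cF$, and then $\AF$
is a group. It is \emph{translation invariant} if $f(\cdot-b)\in\cF$ for all
$f\in\cF$ and $b\in\R^d$. It is \emph{non-linear} if one of its members is not
an affine map.

\begin{remark}\label{rem:const}
If $\cF$ contains all constant fields, then adjoining the translates of its
members does not change $\AF$, since their flows are conjugates by
translations. Our results therefore apply to all symmetric families containing
the constants, for instance to $\dot x=\alpha(t)f(x)+u(t)$ with controls
$\alpha\in\R$ and $u\in\R^d$.
\end{remark}

\subsection{Interpolation and approximation properties}

\begin{definition}
The family $\cF$ \emph{interpolates $N$ points approximately} if, for all
distinct $x_1,\dots,x_N$, all distinct $y_1,\dots,y_N$ and all
$\varepsilon>0$, some $\varphi\in\AF$ satisfies
$|\varphi(x_i)-y_i|\le\varepsilon$ for every $i$. It has the
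\emph{approximate UIP} if this holds for every $N$, and the \emph{exact UIP} if
moreover $\varepsilon=0$ is allowed.
\end{definition}

\begin{definition}
Let $1\le p<\infty$. The family $\cF$ has the \emph{$L^p$-UAP} if every
continuous $F:\R^d\to\R^d$ lies in the closure of $\AF$ in $L^p(K)$, for every
compact $K$. It has the \emph{uniform UAP} if every smooth
orientation-preserving diffeomorphism of $\R^d$ lies in the closure of $\AF$ in
$C(K)$, for every compact $K$.
\end{definition}

The first three properties are those of~\cite{CLLS}, and uniform approximation
of diffeomorphisms is the subject of~\cite{DC,CD,CT}. Our characterisation
needs one more notion. For a closed subgroup $H$ of $(\R^d,+)$, let $H^\circ$
be the connected component of $0$. It is a linear subspace. In suitable linear
coordinates, $H=\R^k\times\Z^l\times\{0\}$ and $H^\circ=\R^k\times\{0\}$.

\begin{definition}[Primitivity]\label{def:prim}
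A closed subgroup $H\subseteq\R^d$ is \emph{$\cF$-invariant} if
\begin{equation}\label{eq:inv}
 f(x+h)-f(x)\in H^\circ\qquad\text{for all }f\in\cF,\ x\in\R^d,\ h\in H.
\end{equation}
The family is \emph{primitive} if $\{0\}$ and $\R^d$ are the only
$\cF$-invariant closed subgroups.
\end{definition}

For a subspace $H$, condition~\eqref{eq:inv} says that the system is block
triangular. For a discrete $H$, it says that the fields have common periods.
The condition is checked on the fields themselves and involves no Lie brackets.

\subsection{Main results}

\subsubsection{Characterisation of UIP}

\begin{theorem}\label{thm:uip}
For a symmetric, translation invariant control family $\cF$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\cF$ has the exact UIP;
\item[(ii)] $\cF$ has the approximate UIP;
\item[(iii)] $\cF$ interpolates three points approximately;
\item[(iv)] $\cF$ is non-linear and primitive.
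\end{enumerate}
\end{theorem}

Three cannot be replaced by two, because the affine fields interpolate any two
points.

The characterisation in~\cite{CLLS} is a special case. Indeed, let $\cF$ be
affine invariant and let $f\in\cF$ be non-constant. Given a closed subgroup
$H\ne\R^d$ and $0\ne h\in H$, choose $A,b$ with $f(Ah-b)\ne f(-b)$, and choose
$W$ sending the difference outside $H^\circ$. Then $Wf(A\cdot-b)$
violates~\eqref{eq:inv}, so $\cF$ is primitive.

We next apply the theorem to networks in which only the biases and one overall
sign are trained. Recall that an $m\times m$ matrix is \emph{irreducible} if
there is no non-empty proper set $I\subset\{1,\dots,m\}$ such that its $(k,j)$
entry vanishes for all $j\in I$ and $k\notin I$.

\begin{corollary}[Frozen weights]\label{cor:frozen}
Let $\sigma:\R\to\R$ be Lipschitz, and suppose that $\sigma(\cdot+t)-\sigma$ is
non-constant for every $t\ne0$. Fix $W\in\R^{d\times m}$ with no zero column
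and $A\in\R^{m\times d}$ with no zero row. With $\sigma$ acting on each entry,
let
\[
 \cF=\{\pm W\sigma(A\cdot+b)\mid b\in\R^m\}.
\]
Then $\cF$ has the exact UIP if and only if $\rank W=\rank A=d$ and $AW$ is
irreducible. Each of the $L^p$-UAP and the uniform UAP holds if and only if, in
addition, $AW$ has a non-zero diagonal entry.
\end{corollary}

The assumption on $\sigma$ holds for ReLU, leaky ReLU, sigmoid and tanh. If
$m\ge d$, almost every pair $(W,A)$ satisfies all the conditions. The theorem
also decides UIP for two classes of families studied earlier.

\begin{corollary}\label{cor:old}
\begin{enumerate}
\item[(a)] Suppose $\cF$ is closed under $f\mapsto Wf(A\cdot-b)$ for all
diagonal $W,A$ and all $b$. Draw an arrow $j\to i$ if the $i$-th component of
some $f\in\cF$ depends on $x_j$. Then $\cF$ has the exact UIP if and only if it
is non-linear and this directed graph is strongly connected.
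\item[(b)] Let $f$ be Lipschitz. The family consisting of $\pm f$ and all affine
fields has the exact UIP if and only if $f$ is not affine.
\end{enumerate}
\end{corollary}

Behind Theorem~\ref{thm:uip} is a description of all the smooth fields that
$\cF$ generates. Let $\fX=C^\infty(\R^d;\R^d)$, with the topology of locally
uniform convergence of all derivatives and the bracket
$[f,g]=(\nabla g)f-(\nabla f)g$. Put
\begin{equation}\label{eq:L}
 \cG=\{\rho*f\mid \rho\in C_c^\infty(\R^d;\R),\ f\in\cF\},\qquad
 \fL=\overline{\Lie\cG}\subseteq\fX .
\end{equation}
For $a\in\R^d$, let $\dv_a f=\dv f+a\cdot f$. This is the divergence with
respect to the measure $m_a=e^{a\cdot x}dx$. For an invertible real
skew-symmetric matrix $J$, define
\begin{align*}
 \fS_a&=\{g\in\fX\mid \dv_a g=0\}, &
 \fS_a^+&=\{g\in\fX\mid \dv_a g\text{ is constant}\},\\
 \fH_J&=\{J\nabla h\mid h\in C^\infty(\R^d;\R)\}, &
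 \fH_J^+&=\{g+\lambda x\mid g\in\fH_J,\ \lambda\in\R\}.
\end{align*}

\begin{theorem}\label{thm:lie}
If $\cF$ is symmetric, translation invariant, non-linear and primitive, then
$\fL$ is one of $\fX$, $\fS_a$, $\fS_a^+$, $\fH_J$, $\fH_J^+$.
\end{theorem}

Let us compare these statements with the closest earlier work, first in deep
learning. For invariance weaker than affine, \cite{CLLS} gives sufficient
conditions for UIP in terms of Fourier supports, and these still require
arbitrary diagonal output matrices. Cai and Duan~\cite{CD} prove UIP in the
setting of Corollary~\ref{cor:old}(a) when every component is non-linear in
every coordinate, and in the setting of (b) for ReLU. For the families in (b),
Cai and Tai~\cite{CT} characterise the uniform UAP. We return to their result
below. Interpolation with a few fixed fields is known for specially constructed,
generic or random choices~\cite{CLT,AL,MB}, whereas Theorem~\ref{thm:uip}
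decides the question for each given family in its class. Networks with random
weights and trained biases are shown to be universal in~\cite{Wil} at large
width. In Corollary~\ref{cor:frozen}, width $d$ is enough.

In control theory, Agrachev and Kazandjian~\cite{AK} study $\dot x=f(x)+u(t)$
on the torus. They compute the closed Lie algebra for divergence-free
trigonometric polynomials $f$ in dimensions two and three, under spanning
conditions, and deduce ensemble controllability for generic divergence-free
$f$. Our results concern arbitrary Lipschitz fields in every dimension. They do
not contain those of~\cite{AK}, since periodic families on $\R^d$ are not
primitive. The list in Theorem~\ref{thm:lie} resembles Cartan's list of
infinite primitive Lie algebras~\cite{Cartan}. That classification concerns
germs at one point, while interpolation concerns several distant points at once.
We do not use it.

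As in~\cite{CLLS}, the proof begins with a Fourier transform in the bias. There,
the matrix $A$ moves one non-zero frequency to every other. Here, new
frequencies must be created by Lie brackets, as on the torus in~\cite{AK}. The
difficulty is that brackets of Fourier modes may vanish, and that a Lipschitz
field need not be a sum of modes. We show that primitivity nevertheless forces
every frequency to occur. This produces compactly supported fields in $\fL$,
whose Fourier transforms can be determined by linear algebra.

\subsubsection{The gap between UAP and UIP}

The system with UIP but without UAP constructed in~\cite{CLLS} preserves volume.
Our second result shows that under translation invariance this is the only
mechanism, provided that the weighted volumes $m_a$ are included. Divergences of
Lipschitz fields are understood almost everywhere.

\begin{theorem}\label{thm:uap}
Let $\cF$ be a symmetric, translation invariant control family, and let
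$1\le p<\infty$.
\begin{enumerate}
\item[(a)] $\cF$ has the $L^p$-UAP if and only if it has the exact UIP and there
is no $a\in\R^d$ such that $\dv_af=0$ for every $f\in\cF$.
\item[(b)] $\cF$ has the uniform UAP if and only if it has the exact UIP and
there is no $a\in\R^d$ such that $\dv_af$ is constant for every $f\in\cF$.
\end{enumerate}
\end{theorem}

If $\cF$ contains all affine fields, only $a=0$ can occur. Part (b) then reduces
to the criterion of Cai and Tai~\cite[Theorem~2.7(1)]{CT}, that some divergence
be non-constant. (They also treat locally Lipschitz fields, which we do not.)
In general the weights cannot be omitted.

\begin{example}
Let $f$ be a Lipschitz field that tends to zero at infinity and whose values
span $\R^d$. Then $\cF=\{\pm f(\cdot-b)\mid b\in\R^d\}$ has the exact UIP.
Indeed, if $H$ is invariant and $0\neq h\in H$, then letting $n\to\infty$ in
$f(x+nh)-f(x)\in H^\circ$ gives $H^\circ=\R^d$.

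Now take $d=2$ and $f=(\partial_2\psi,\,-\partial_1\psi-\psi)$ with
$0\ne\psi\in C_c^\infty(\R^2)$. The two components are linearly independent, as
their Fourier transforms show, so UIP holds. The divergence $-\partial_2\psi$ is
not constant. Yet $\dv_af=0$ for $a=(1,0)$, so both forms of UAP fail.
\end{example}

\section{Proof of Main Results}

In this section $\cF$ is symmetric and translation invariant unless we say
otherwise, and $\cG,\fL$ are given by~\eqref{eq:L}. The product
$v\cdot w=\sum_jv_jw_j$ is bilinear on $\C^d$. We write
$e_\xi(x)=e^{\ii\xi\cdot x}$ and $\hat g(\xi)=\int g\,e_{-\xi}\,dx$.

\subsection{Preliminaries}

We collect three facts relating vector fields to the attainable set. The first
explains Definition~\ref{def:prim}.

\begin{lemma}\label{lem:coset}
If $H$ is $\cF$-invariant, then $\varphi(x+h)-\varphi(x)\in H$ for all
$\varphi\in\AF$, $x\in\R^d$ and $h\in H$.
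\end{lemma}

\begin{proof}
By~\eqref{eq:inv}, each $f\in\cF$ induces a Lipschitz field on $\R^d/H^\circ$
that is periodic under $H/H^\circ$. Its flow commutes with these periods, so
$\varphi^f_t(x+h)-\varphi^f_t(x)\in h+H^\circ\subseteq H$. The conclusion is
preserved under composition.
\end{proof}

Call a map \emph{approximable} if it is a uniform limit of elements of $\AF$ on
each compact subset of its open domain. Compositions of approximable maps are
approximable. The next lemma is standard; compare~\cite[Lemma~3.3]{CT}.

\begin{lemma}\label{lem:flow}
The local flow maps of every $g\in\fL$ are approximable.
\end{lemma}

\begin{proof}
Call a locally Lipschitz field $g$ \emph{tangent} if, for every compact $K$,
\[
 \inf_{\gamma\in\AF}\ \sup_{x\in K}|\gamma(x)-x-sg(x)|=o(|s|)\qquad(s\to0).
\]
A field with approximable flow maps is tangent. Conversely, let $g$ be tangent.
Apply the definition with $s=t/n$ on a compact neighbourhood of the trajectories
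in question, obtaining maps $\gamma_n$ with error $o(1/n)$. The discrete
Gr\"onwall inequality gives $\gamma_n^n\to\varphi_t^g$ uniformly, as for Euler's
method.

Tangency is preserved by scalar multiples and by locally uniform convergence to
a locally Lipschitz field. It is preserved by sums, and by brackets of smooth
fields, because locally uniformly
\[
 \varphi^g_s\circ\varphi^f_s=\mathrm{id}+s(f+g)+O(s^2),\qquad
 \varphi^g_{-s}\circ\varphi^f_{-s}\circ\varphi^g_s\circ\varphi^f_s
 =\mathrm{id}+s^2[f,g]+O(s^3).
\]
Members of $\cF$ are tangent. Each $\rho*f$ is a uniform limit of linear
combinations of translates of $f$, so it is tangent too. Hence so is every
element of $\fL$.
\end{proof}

Let $\Omega_N\subset\R^{Nd}$ be the set of $N$-tuples of distinct points. It is
open and connected. Fields and maps act on it diagonally. The Chow--Rashevsky
theorem~\cite[Chap.~5]{AS} states that a symmetric family of smooth fields on a
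connected manifold is controllable if its Lie algebra spans every tangent space.
We transfer this from $\cG$ to the non-smooth family $\cF$ by arguments going
back to Krener~\cite{Krener} and Sussmann~\cite{Sussmann}.

\begin{proposition}\label{prop:exact}
Suppose that $g\mapsto(g(x_1),\dots,g(x_N))$ maps $\fL$ onto $\R^{Nd}$ for every
$(x_1,\dots,x_N)\in\Omega_N$. Then $\AF$ acts transitively on $\Omega_N$.
\end{proposition}

\begin{proof}
The dense subspace $\Lie\cG$ also maps onto $\R^{Nd}$. The fields of $\cG$ are
smooth and Lipschitz, so $\mathcal A_{\cG}$ is transitive on $\Omega_N$.

Fix $X,Y\in\Omega_N$. For each $k\le Nd$ there are $g_1,\dots,g_k\in\cG$ such
that $t\mapsto\varphi^{g_k}_{t_k}\circ\dots\circ\varphi^{g_1}_{t_1}(X)$ has rank
$k$ somewhere. Indeed, suppose this holds for some $k<Nd$. Locally the image is
a $k$-dimensional submanifold. Some $g_{k+1}\in\cG$ fails to be tangent to it at
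some point, since otherwise all of $\Lie\cG$ would be tangent to it. Appending
this field raises the rank.

Take $k=Nd$ and compose with a suitable fixed element of $\mathcal A_{\cG}$. We
obtain a map $\Psi(t)$, a finite composition of flows of $\cG$ applied to $X$,
which has a continuous right inverse $\tau$ on a closed ball $B$ of some radius
$\delta>0$ centred at $Y$.

Replace each field in this composition by a uniformly close combination
$\sum_{j=1}^qc_jf_j$ with $f_j\in\cF$. Replace the time-$s$ flow of this
combination by the Lie--Trotter product
$(\varphi^{f_q}_{c_qs/n}\circ\dots\circ\varphi^{f_1}_{c_1s/n})^n$. Both
approximations are locally uniform in time and space. We thus obtain
$\gamma_t\in\AF$ such that $\gamma_t(X)$ is continuous in $t$ and
$|\gamma_{\tau(y)}(X)-y|\le\delta$ for $y\in B$. By Brouwer's theorem, the map
$y\mapsto Y+y-\gamma_{\tau(y)}(X)$ has a fixed point in $B$. At that point,
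$\gamma_{\tau(y)}(X)=Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lie}}

Throughout this subsection, $\cF$ is also non-linear and primitive. The space
$\fL$ is closed and translation invariant, hence stable under partial
derivatives. Let $\fL_\C=\fL+\ii\fL$, and for $\xi\in\R^d$ put
\[
 V_\xi=\{v\in\C^d\mid ve_\xi\in\fL_\C\},\qquad
 \Sigma=\{\xi\in\R^d\mid V_\xi\ne0\}.
\]
Since $V_{-\xi}=\overline{V_\xi}$, we have $\Sigma=-\Sigma$. The proof has four
steps.
\begin{enumerate}
\item The group generated by $\Sigma$ is dense in $\R^d$.
\item The set $\Sigma$ is not covered by finitely many affine hyperplanes.
\item In fact $\Sigma=\R^d$.
\item The spaces $V_\xi$ have one of three forms, and each form leaves at most
two possibilities for $\fL$.
\end{enumerate}

\subsubsection{The frequencies generate a dense group}

We use the duality familiar from the theory of mean-periodic
functions~\cite{Schwartz}. For vector-valued $\mu$ and $g$, write
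$\mu*g=\sum_j\mu_j*g_j$, and set
\[
 \cM=\{\mu\in C_c^\infty(\R^d;\R^d)\mid \mu*g=0\text{ for all }g\in\fL\}.
\]
Let $\mathcal N\subset C_c^\infty(\R^d;\R)$ be the set of determinants of
$d\times d$ matrices with rows in $\cM$, the product being convolution.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] A smooth complex field $g$ lies in $\fL_\C$ if and only if $\mu*g=0$
for all $\mu\in\cM$. Also, $\mu*f=0$ for all $\mu\in\cM$ and $f\in\cF$.
\item[(b)] $V_\xi=\{v\mid\hat\mu(\xi)\cdot v=0\text{ for all }\mu\in\cM\}$, and
$\Sigma$ is the common zero set of the $\hat\nu$ with $\nu\in\mathcal N$. In
particular, $\Sigma$ is closed.
\item[(c)] If $g\in\cF$, or if $g\in\fL_\C$ is bounded, then
$\supp\hat g\subseteq\Sigma$. The set $\Sigma$ contains a non-zero point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $g$ is real. If $g\notin\fL$, the Hahn--Banach theorem
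gives a compactly supported vector distribution $T$ with $(T*g)(0)\neq0$ and
$(T*h)(0)=0$ for all $h\in\fL$. By translation invariance, $T*h=0$. A suitable
mollification $\mu$ of $T$ lies in $\cM$ and has $\mu*g\ne0$. The converse holds
by definition. The last assertion holds because $f$ is a uniform limit of
elements of $\cG$.

(b) We have $\mu*(ve_\xi)=(\hat\mu(\xi)\cdot v)e_\xi$. Hence $V_\xi\ne0$ exactly
when the vectors $\hat\mu(\xi)$ do not span $\C^d$.

(c) Convolving with the adjugate matrix gives $\nu*g_j=0$ for all
$\nu\in\mathcal N$ and all $j$. So $\hat\nu\hat g=0$ as a tempered distribution,
and $\supp\hat g\subseteq\Sigma$. If $\Sigma\subseteq\{0\}$, every $f\in\cF$
would be a Lipschitz polynomial, hence affine.
\end{proof}

\begin{lemma}\label{lem:period}
Let $u$ be a bounded continuous function on $\R^d$, and let $h\in\R^d$. If
$e^{\ii\xi\cdot h}=1$ for all $\xi\in\supp\hat u$, then $u(\cdot+h)=u$.
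\end{lemma}

\begin{proof}
By convolving with an approximate identity whose Fourier transforms have compact
support, we may assume that $\hat u$ has compact support, and so finite order
$k$. The function $(e^{\ii\xi\cdot h}-1)^{k+1}$ vanishes on $\supp\hat u$
together with its derivatives up to order $k$. It therefore annihilates
$\hat u$~\cite[Theorem~2.3.3]{Hormander}. Thus $n\mapsto u(x+nh)$ is a
polynomial on $\Z$ for every $x$. Being bounded, it is constant.
\end{proof}

Members of $\cF$ may be unbounded. The next lemma accounts for their linear
growth.

\begin{lemma}\label{lem:linear}
For each $f\in\cF$ there is a matrix $S\in\R^{d\times d}$ with the following
properties.
\begin{enumerate}
\item[(a)] $e^{tS^\top}\Sigma=\Sigma$ for all $t\in\R$.
\item[(b)] If $\ell,h\in\R^d$ and $e^{\ii\xi\cdot h}=1$ on
$\supp(\ell\cdot\hat f)$, then $\ell\cdot(f(x+h)-f(x))=\ell\cdot Sh$ for all
$x$.
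\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho\in C_c^\infty$ with integral one, and let
$f_R=R^{-d}\rho(\cdot/R)*f$. The first derivatives of $f_R$ are uniformly
bounded, and each higher derivative is $O(1/R)$ as $R\to\infty$. Along a
subsequence, $f_R-f_R(0)$ therefore converges in $\fX$ to a linear field $Sx$.

(a) Bracketing with a constant field is a directional derivative. So
$[f_R-f_R(0),\fL]\subseteq\fL$, and in the limit $[Sx,\fL]\subseteq\fL$. For
$v\in V_\xi$, the field
\[
 g_t(x)=e^{-tS}v\,\exp(\ii\,\xi\cdot e^{tS}x)
\]
is entire in $(t,x)$ and satisfies $\partial_tg_t=[Sx,g_t]$. Its Taylor
coefficients in $t$ lie in $\fL_\C$, and its Taylor series converges locally
uniformly with all $x$-derivatives. Hence $g_t\in\fL_\C$, which proves (a).

(b) For each $y$, the function $\ell\cdot(f(\cdot+y)-f)$ is bounded, so it is
$h$-periodic by Lemma~\ref{lem:period}. This says that
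$\ell\cdot(f(\cdot+h)-f)$ is constant. The constant is unchanged when $f$ is
replaced by $f_R$, so it equals $\ell\cdot Sh$.
\end{proof}

\begin{proposition}\label{prop:dense}
If $h\in\R^d$ and $\xi\cdot h\in2\pi\Z$ for all $\xi\in\Sigma$, then $h=0$.
Consequently the group $\Gamma$ generated by $\Sigma$ is dense in $\R^d$.
\end{proposition}

\begin{proof}
Such vectors $h$ form a closed subgroup $H$, and $H\ne\R^d$ by
Lemma~\ref{lem:dual}(c). Let $f\in\cF$ and $h\in H$, and take $S$ from
Lemma~\ref{lem:linear}. Since $\supp\hat f\subseteq\Sigma$, we have
$f(x+h)-f(x)=Sh$. By Lemma~\ref{lem:linear}(a), the curve $e^{tS}h-h$ lies in
$H$, hence in $H^\circ$. Differentiating gives $Sh\in H^\circ$. So $H$ is
$\cF$-invariant, and $H=\{0\}$. Density follows because every proper closed
subgroup of $\R^d$ is annihilated by a non-trivial character.
\end{proof}

\subsubsection{The frequencies are not confined to hyperplanes}

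For $v\in V_\xi$ and $w\in V_\eta$ we have
\begin{equation}\label{eq:bracket}
 [ve_\xi,we_\eta]=\ii\big((\eta\cdot v)w-(\xi\cdot w)v\big)e_{\xi+\eta}.
\end{equation}
If this vanishes while $w\ne0$ and $\eta\cdot v\ne0$, then $w$ is a non-zero
multiple of $v$, and so $\eta\cdot v=\xi\cdot v$. This gives an addition rule:
\begin{equation}\label{eq:rule}
 \eta\in\Sigma,\quad v\in V_\xi,\quad \eta\cdot v\notin\{0,\ \xi\cdot v\}
 \quad\Longrightarrow\quad\eta+\xi\in\Sigma .
\end{equation}
Call a subset of an affine space $Y$ \emph{thin in $Y$} if it is covered by
finitely many proper affine subspaces of $Y$. The empty set is thin, and $Y$
itself is not.

\begin{proposition}\label{prop:thick}
The set $\Sigma$ is not thin in $\R^d$.
\end{proposition}

\begin{proof}
Finite unions of affine subspaces are closed under finite intersections. Being
algebraic sets, they satisfy the descending chain condition. So there is a
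smallest such union $Y_1\cup\dots\cup Y_k$ containing $\Sigma$, which we write
with no $Y_i$ contained in another. By minimality, $\Sigma\cap Y_i$ is not thin
in $Y_i$. Let $U_i$ be the linear subspace parallel to $Y_i$.

\emph{Step 1: $\Sigma\subseteq U_1\cup\dots\cup U_k$.}
Let $\xi\in\Sigma$ and $0\ne v\in V_\xi$. There is $\eta_0\in\Sigma$ with
$\eta_0\cdot v\notin(\xi\cdot v)\Z$. If $\xi\cdot v=0$, this holds because
$\Sigma$ spans $\R^d$. If $\xi\cdot v\ne0$ and there were no such $\eta_0$, then
$h=2\pi\operatorname{Re}(v/(\xi\cdot v))$, which has $\xi\cdot h=2\pi$, would
contradict Proposition~\ref{prop:dense}.

Choose $i$ with $\eta_0\in Y_i$, and let $n\ge1$. The points $\eta\in Y_i$ with
$\eta\cdot v=q\,\xi\cdot v$ for some integer $|q|\le n$ form a thin subset of
$Y_i$. By $n$ applications of~\eqref{eq:rule}, every other
$\eta\in\Sigma\cap Y_i$ has $\eta+n\xi\in\Sigma$. These other points are not
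thin in $Y_i$, so $Y_i+n\xi\subseteq Y_j$ for some $j$. Two values of $n$ give
the same $j$. Then $\xi\in U_j$, as required.

\emph{Step 2: a distinguished subspace.}
Let $U$ be one of the $Y_i$ of largest dimension. By Step~1 and minimality, $U$
lies in some $U_j$, and by dimension it equals $U_j$. So $U$ is a linear
subspace. It is non-zero, because $\Sigma\not\subseteq\{0\}$ and therefore some
$U_i$ is non-zero. We must show that $U=\R^d$.

\emph{Step 3: $\supp(\ell\cdot\hat f)\subseteq U$ for all $f\in\cF$ and
$\ell\in U$.}
Fix $\xi_0\notin U$. No $U_i$ contains $\xi_0+U$, since it would have larger
dimension than $U$. By Step~1, the set of $\eta\in U$ with
$\xi_0+\eta\in\Sigma$ or $\xi_0-\eta\in\Sigma$ is thin in $U$. Hence the points
$\eta\in\Sigma\cap U$ with $\xi_0\pm\eta\notin\Sigma$ span $U$. It suffices to
show that $\xi_0\notin\supp(\eta\cdot\hat f)$ for each such $\eta$.

Take $0\ne w\in V_\eta$. Choose an open ball $O\ni\xi_0$ such that $0\notin O$
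and $(O\pm\eta)\cap\Sigma=\emptyset$. Choose a Schwartz function $\chi$ with
$\hat\chi\in C_c^\infty(O)$ and $\hat\chi(\xi_0)\ne0$, and put $g=\chi*f$. Then
$g\in\fL_\C$ by Lemma~\ref{lem:dual}(a). Since $\int\chi=0$ and $f$ is
Lipschitz, $g$ and its derivatives are bounded. Write
$\partial_w=\sum_jw_j\partial_j$. The field
\[
 [we_\eta,g]=e_\eta\big(\partial_wg-\ii(\eta\cdot g)w\big)
\]
is a bounded element of $\fL_\C$ with Fourier support in $O+\eta$. It vanishes
by Lemma~\ref{lem:dual}(c). The same applies to $[\bar we_{-\eta},g]$. With
$u=\eta\cdot g$, we obtain
\begin{equation}\label{eq:two}
 \partial_wg=\ii uw,\qquad \partial_{\bar w}g=-\ii u\bar w .
\end{equation}
In particular, $\partial_wu=\ii(\eta\cdot w)u$ and
$\partial_{\bar w}u=-\ii(\eta\cdot\bar w)u$.

Suppose $u\not\equiv0$, and take $\zeta\in\supp\hat u$. Then
$\zeta\cdot w=\eta\cdot w$ and $\zeta\cdot\bar w=-\eta\cdot\bar w$. As $\zeta$
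and $\eta$ are real, this forces $\eta\cdot w=0$. Hence $\partial_wu=0$, and
$\partial_w^2g=0$ by~\eqref{eq:two}. So $\supp\hat g$ is orthogonal to
$\operatorname{Re}w$ and $\operatorname{Im}w$. By Lemma~\ref{lem:period}, $g$ is
constant along both directions. Thus $\partial_wg=0$, and \eqref{eq:two} gives
$u\equiv0$, a contradiction. We conclude that $\hat\chi\,(\eta\cdot\hat f)=0$,
which completes the step.

\emph{Step 4: conclusion.}
Let $f\in\cF$, with $S$ as in Lemma~\ref{lem:linear}. The maps $e^{tS^\top}$
preserve $\Sigma$, so they permute the $Y_i$. Every homomorphism from $\R$ to a
finite group is trivial, so they preserve $U$. Thus $S^\top U\subseteq U$. For
$\ell\in U$ and $h\in U^\perp$, Step~3 and Lemma~\ref{lem:linear}(b) give
\[
 \ell\cdot(f(x+h)-f(x))=(S^\top\ell)\cdot h=0 .
\]
So $U^\perp$ is $\cF$-invariant. Since $U\ne\{0\}$, primitivity gives $U=\R^d$.
\end{proof}

\subsubsection{Every frequency occurs}

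\begin{proposition}\label{prop:all}
$\Sigma=\R^d$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:dual}(b), it suffices to show that a function
$\nu\in C_c^\infty(\R^d;\R)$ with $\hat\nu=0$ on $\Sigma$ is zero. Using
Proposition~\ref{prop:dense}, choose a basis $\gamma_1,\dots,\gamma_d\in\Gamma$
of $\R^d$ with $|\gamma_j\cdot x|\le\frac12$ for all $x\in\supp\nu$. Let
$\Lambda$ be the lattice it generates, and let $R=\sum_j|\gamma_j|$.

\emph{Step 1: $\Sigma$ contains all points of a coset of $\Lambda$ that lie deep
in a cone.}
Each $\gamma\in\Gamma$ is a finite sum of elements of $\Sigma$. Iterating
\eqref{eq:rule}, we find a thin set $B_\gamma$ such that
\begin{equation}\label{eq:move}
 \eta\in\Sigma\setminus B_\gamma\quad\Longrightarrow\quad\eta+\gamma\in\Sigma .
\end{equation}
Cover the $2d$ sets $B_{\pm\gamma_j}$ by finitely many hyperplanes
$\{\zeta\mid n_k\cdot\zeta=c_k\}$ with $|n_k|=1$. Choose $\gamma\in\Lambda$ with
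$n_k\cdot\gamma\ne0$ for all $k$. Each slab $|n_k\cdot\zeta|\le|c_k|+R$ contains
a bounded number of terms of any progression with difference $\gamma$. By
Proposition~\ref{prop:thick} and~\eqref{eq:move}, applied to
$\gamma,2\gamma,\dots$, the set $\Sigma$ contains arbitrarily long progressions
of this kind. So some $\eta_0\in\Sigma$ lies outside all the slabs. After
changing the signs of some pairs $(n_k,c_k)$, it lies in the convex set
\[
 O=\{\zeta\mid n_k\cdot\zeta>|c_k|+R\text{ for all }k\}.
\]
Every point of $(\eta_0+\Lambda)\cap O$ is joined to $\eta_0$ by a path with
steps $\pm\gamma_j$ that stays within distance $R$ of the straight segment. Such
a path avoids the hyperplanes. By~\eqref{eq:move},
\begin{equation}\label{eq:cone}
 (\eta_0+\Lambda)\cap O\subseteq\Sigma .
\end{equation}

\emph{Step 2: $\hat\nu$ decays exponentially along rays in the cone.}
Let $\theta$ belong to the non-empty open cone
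$C=\{\theta\mid n_k\cdot\theta>0\text{ for all }k\}$. For $t>0$, write
$t\theta=\zeta+\sum_js_j\gamma_j$ with $\zeta\in\eta_0+\Lambda$ and
$s_j\in[0,1]$. Put $z_j(x)=e^{-\ii\gamma_j\cdot x}-1$. On $\supp\nu$ we have
$|z_j|\le\frac12$ and $e^{-\ii s_j\gamma_j\cdot x}=(1+z_j)^{s_j}$, with the
principal branch. The binomial series gives
\[
 \hat\nu(t\theta)=\sum_{q\in\Z_{\ge0}^d}\ \prod_j\binom{s_j}{q_j}
 \int\nu(x)e^{-\ii\zeta\cdot x}\prod_jz_j(x)^{q_j}\,dx .
\]
The integral is a linear combination of the values
$\hat\nu(\zeta+\sum_jl_j\gamma_j)$ with integers $0\le l_j\le q_j$. Write
$|q|=\sum_jq_j$. There is $c>0$ such that, for large $t$ and $|q|\le ct$, all
these points lie in $O$. The integral then vanishes by~\eqref{eq:cone}. The
binomial coefficients have modulus at most one, so
\[
 |\hat\nu(t\theta)|\le\|\nu\|_{L^1}\sum_{|q|>ct}2^{-|q|}=O(e^{-c't})
 \qquad\text{for some }c'>0 .
\]

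\emph{Step 3: conclusion.}
Since $\nu$ is real, $\hat\nu(t\theta)$ also decays exponentially as
$t\to-\infty$. As a function of $t$, it is the Fourier transform of the image of
the measure $\nu\,dx$ under $x\mapsto\theta\cdot x$. This image therefore has a
real-analytic density. It also has compact support, so it is zero. Thus
$\hat\nu=0$ on $C$, and $\nu=0$ because $\hat\nu$ is analytic.
\end{proof}

\subsubsection{Identification of the Lie algebra}

Let $r=\min_\xi\dim V_\xi$. By Proposition~\ref{prop:all}, $r\ge1$. If $r=d$,
then $\cM=\{0\}$ and $\fL=\fX$ by Lemma~\ref{lem:dual}. \emph{For the rest of
this subsection we assume $r<d$.}

Let $\fL_c$ be the set of compactly supported fields in $\fL$. It is a
translation invariant ideal of $\fL$. By Lemma~\ref{lem:dual}(b),
\begin{equation}\label{eq:ghat}
 \hat g(\xi)\in V_\xi\qquad\text{for all }g\in\fL_c,\ \xi\in\R^d .
\end{equation}
We use repeatedly that a non-zero real-analytic function on a Euclidean space
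vanishes only on a null set.

\begin{lemma}\label{lem:compact}
\begin{enumerate}
\item[(a)] There are $g^1,\dots,g^r\in\fL_c$ and an open set $D\subseteq\R^d$ of
full measure such that $\hat g^1(\xi),\dots,\hat g^r(\xi)$ is a basis of $V_\xi$
for each $\xi\in D$.
\item[(b)] The values of $\fL_c$ at any point span $\R^d$. The spaces $V_\xi$,
with $\xi$ in any set of full measure, span $\C^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:dual}(b), there are $\mu^1,\dots,\mu^{d-r}\in\cM$ such
that the matrix with rows $\hat\mu^i(\xi)$ has a minor of order $d-r$ that is
not identically zero. Let $D$ be the set where this minor is non-zero. For
$\xi\in D$, the kernel of the matrix has dimension $r$ and contains $V_\xi$, so
it equals $V_\xi$. Cramer's rule gives a basis of the kernel whose entries are
zero or signed minors of order $d-r$. These minors are the Fourier transforms of
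the corresponding convolution minors. So the basis has the form $\hat g^j(\xi)$
with $g^j\in C_c^\infty(\R^d;\R^d)$. For every $\mu\in\cM$, the function
$\hat\mu\cdot\hat g^j$ vanishes on $D$, hence everywhere. By
Lemma~\ref{lem:dual}(a), $g^j\in\fL$.

(b) The subspace $E=\{g(x)\mid g\in\fL_c\}$ does not depend on $x$, and it is
non-zero by (a). For $f\in\fL$ and $g\in\fL_c$, the field
$(\nabla f)g=(\nabla g)f-[f,g]$ takes values in $E$. So
$\nabla f(x)E\subseteq E$, and hence $f(x+h)-f(x)\in E$ for all $h\in E$. By
mollification the same holds for $f\in\cF$. Primitivity gives $E=\R^d$. Finally,
if $\ell\in\C^d$ annihilates almost every $V_\xi$, then $\ell\cdot g=0$ for all
$g\in\fL_c$ by~\eqref{eq:ghat}. So $\ell=0$.
\end{proof}

\begin{lemma}\label{lem:forms}
One of the following holds.
\begin{enumerate}
\item[(S)] There is $a\in\R^d$ such that
$V_\xi=\{v\mid(\ii\xi+a)\cdot v=0\}$ for almost every $\xi$.
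\item[(H)] There is an invertible real skew-symmetric matrix $J$ such that
$V_\xi=\C J\xi$ for almost every $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We record each mode together with its divergence. For $v\in V_\xi$, let
$\tilde v=(v,\xi\cdot v)\in\C^{d+1}$, and let $\tilde V_\xi$ be the space of
these vectors. For $v\in V_\xi$ and $w\in V_\eta$,
\[
 (\xi+\eta)\cdot\big((\eta\cdot v)w-(\xi\cdot w)v\big)
 =(\eta\cdot v)(\eta\cdot w)-(\xi\cdot w)(\xi\cdot v).
\]
Together with~\eqref{eq:bracket}, this gives
\begin{equation}\label{eq:lift}
 (\eta\cdot v)\tilde w-(\xi\cdot w)\tilde v\in\tilde V_{\xi+\eta}.
\end{equation}
Take $v=\hat g^1(\xi)$. For almost every $(\xi,\eta)$ we have
$\eta\cdot v\ne0$, and so
$\tilde V_\eta\subseteq\tilde V_{\xi+\eta}+\C\tilde v$. By continuity of the
bases in Lemma~\ref{lem:compact}(a),
\[
 \dim(\tilde V_\eta+\tilde V_\tau)\le r+1\qquad\text{for all }\eta,\tau\in D .
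\]

We recall a classical fact. If any two members of a family of $r$-dimensional
spaces span at most $r+1$ dimensions, then either all members lie in one
$(r+1)$-dimensional space or all contain one $(r-1)$-dimensional space. To see
this, fix distinct members $P,Q$. A member $T$ not containing $P\cap Q$ is the
sum of $T\cap P$ and $T\cap Q$, so it lies in $P+Q$. A member $T'$ not lying in
$P+Q$ therefore meets $P+Q$ exactly in $P\cap Q$. If both kinds existed, then
$T\cap T'=T\cap P\cap Q$ would have dimension less than $r-1$, which is
excluded.

No non-zero vector $(v,s)$ lies in every $\tilde V_\xi$ with $\xi\in D$, since
$\xi\cdot v=s$ on $D$ forces $v=0$ and $s=0$. Let
$\tilde E=\sum_{\xi\in D}\tilde V_\xi$. There are thus two cases.

\emph{Case 1: $\dim\tilde E\le r+1$.}
By Lemma~\ref{lem:compact}(b), $\tilde E$ projects onto $\C^d$. Since $r<d$, we
get $r=d-1$, and $\tilde E$ is the graph of a functional $v\mapsto c\cdot v$.
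Hence $V_\xi=\{v\mid(\xi-c)\cdot v=0\}$ for almost every $\xi$. The relation
$V_{-\xi}=\overline{V_\xi}$ shows that $\xi+\bar c$ also annihilates $V_\xi$ for
almost every $\xi$. So $c+\bar c$ annihilates almost every $V_\xi$, and it is
zero. Writing $c=\ii a$ gives (S).

\emph{Case 2: $r=1$ and $\dim\tilde E\ge3$.}
The analytic map $u(\xi)=(\hat g^1(\xi),\xi\cdot\hat g^1(\xi))$ spans
$\tilde V_\xi$ on $D$. The vectors $u(\xi),u(\eta),u(\zeta)$ are independent for
some triple, hence for almost every triple. By~\eqref{eq:lift}, for almost every
$(\xi,\eta)$,
\begin{equation}\label{eq:alpha}
 u(\xi+\eta)=\alpha(\xi,\eta)u(\xi)+\alpha(\eta,\xi)u(\eta).
\end{equation}
Here $\alpha$ is a quotient of analytic functions, by Cramer's rule. It is
non-zero almost everywhere, because $u(\xi+\eta)$ and $u(\eta)$ are almost always
independent. Expand $u(\xi+\eta+\zeta)$ in two ways and compare the coefficients
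of $u(\xi)$. This gives, almost everywhere,
\[
 \alpha(\xi,\eta+\zeta)=\alpha(\xi+\eta,\zeta)\,\alpha(\xi,\eta).
\]
By Fubini's theorem, we may fix the sum $\tau=\xi+\eta+\zeta$ so that this
identity holds for almost every $(\xi,\eta)$, and so that
$\kappa(\xi)=\alpha(\xi,\tau-\xi)$ is a quotient of non-zero analytic functions.
Then $\alpha(\xi,\eta)=\kappa(\xi)/\kappa(\xi+\eta)$. By~\eqref{eq:alpha}, the
map $\Phi=\kappa u$ satisfies
\[
 \Phi(\xi+\eta)=\Phi(\xi)+\Phi(\eta)
\]
almost everywhere, and by continuity on an open set of full measure.
Differentiating in $\xi$ and in $\eta$ gives
$\nabla\Phi(\xi)=\nabla\Phi(\eta)$ for almost every pair. So $\Phi$ is affine on
some ball. Being a quotient of analytic functions, it agrees with this affine
map almost everywhere. Additivity removes the constant term.

Thus $\Phi(\xi)=(J\xi,b\cdot\xi)$ for a complex matrix $J$ and a vector $b$, and
$V_\xi=\C J\xi$ almost everywhere. By the definition of $\tilde V_\xi$, we have
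$\xi\cdot J\xi=b\cdot\xi$. Comparing degrees shows that $J$ is skew-symmetric.
It is invertible by Lemma~\ref{lem:compact}(b). Since
$V_{-\xi}=\overline{V_\xi}$, almost every real vector is an eigenvector of
$J^{-1}\bar J$. This matrix is therefore scalar, so a non-zero multiple of $J$
is real. This gives (H).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lie}]
It remains to treat the cases (S) and (H). The exponentials $e_\xi$, with $\xi$
in any set of full measure, span a dense subspace of $C^\infty(\R^d;\C)$.
Indeed, a compactly supported distribution annihilating them has zero Fourier
transform.

\emph{Case} (S). For a smooth skew-symmetric matrix function $B$, consider the
field with components
\begin{equation}\label{eq:potential}
 g_j=\sum_k(\partial_k+a_k)B_{jk}.
\end{equation}
If $B=B_0e_\xi$ with $B_0$ constant, then $g=B_0(\ii\xi+a)e_\xi$, which lies in
$\fL_\C$ for almost every $\xi$. By density, all fields~\eqref{eq:potential} lie
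in $\fL_\C$. Every $g\in\fS_a$ has this form, by the Poincar\'e lemma applied to
the divergence-free field $e^{a\cdot x}g$. So $\fS_a\subseteq\fL$.

By~\eqref{eq:ghat}, $\fL_c\subseteq\fS_a$. For $f\in\fL$ and $g\in\fL_c$ we
therefore have
\[
 0=\dv_a[f,g]=f\cdot\nabla\dv_ag-g\cdot\nabla\dv_af=-g\cdot\nabla\dv_af .
\]
By Lemma~\ref{lem:compact}(b), $\dv_af$ is constant. Hence
$\fS_a\subseteq\fL\subseteq\fS_a^+$. As $\fS_a$ has codimension one in
$\fS_a^+$, one of the inclusions is an equality.

\emph{Case} (H). Since $J\nabla e_\xi=\ii J\xi\,e_\xi$, density gives
$\fH_J\subseteq\fL$. For $g\in\fL_c$, \eqref{eq:ghat} shows that $J^{-1}g$ is
curl-free, so $\fL_c\subseteq\fH_J$.

Let $\omega(y,z)=y\cdot J^{-1}z$, and write $L_g$ for the Lie derivative. Then
$\fH_J$ consists of the fields with $L_g\omega=0$. Let $f\in\fL$, and let
$g=J\nabla h$ with $h\in C_c^\infty$. Since $[f,g]\in\fL_c$,
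\[
 0=L_{[f,g]}\omega=-L_g(L_f\omega).
\]
The equation $L_g(L_f\omega)=0$ is local, so it holds for all smooth $h$. Taking
$h$ linear shows that $L_f\omega$ has constant coefficients, say
$L_f\omega=\omega(T\cdot,\cdot)$. Taking $h$ quadratic shows that $T$ commutes
with each linear Hamiltonian field $y\mapsto\omega(z,y)z$. So $T$ preserves every
line $\R z$, and $T=\lambda I$. Hence $f-\frac\lambda2x\in\fH_J$. Thus
$\fH_J\subseteq\fL\subseteq\fH_J^+$, and again one of the inclusions is an
equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uip}}

We need the following property of the five algebras. Its second part is used for
approximation.

\begin{lemma}\label{lem:local}
Let $\fL$ be one of the algebras in Theorem~\ref{thm:lie}. There is a
diffeomorphism $x\mapsto y$ from $\R^d$ onto $P=\R^d$ or $P=\{y_1>0\}$ such that,
in the coordinates $y$, the following hold.
\begin{enumerate}
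\item[(a)] For every compact subset $K$ of an open set $O\subseteq P$ and every
$c\in\R^d$, some field in $\fL$ has compact support in $O$ and equals $c$ near
$K$.
\item[(b)] If $\fL$ is $\fX$, $\fS_a^+$ or $\fH_J^+$, it contains the field
$y-y_0$ for each $y_0\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $y=x$, except for $\fS_a$ and $\fS_a^+$ with $a\neq0$. In those cases,
choose linear coordinates with $a\cdot x=x_1$ and put
$y=(e^{x_1},x_2,\dots,x_d)$. Then $m_a$ becomes a multiple of Lebesgue measure,
and $\dv_a$ becomes the ordinary divergence. Part (b) is now clear.

In each case $\fL$ contains all fields $J\nabla h$ or all divergence-free fields
on $P$. The constant $c$ equals $J\nabla h$ for a linear $h$. It also has
components $\sum_k\partial_kB_{jk}$, where $B_{jk}=(c_jy_k-c_ky_j)/(d-1)$.
Multiplying $h$ or $B$ by a cut-off function proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uip}]
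The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate.

Assume (iii). Flows of affine fields keep collinear points collinear, so $\cF$
is non-linear. Suppose that $H$ is $\cF$-invariant, with $0\ne h\in H$ and
$z\notin H$. By Lemma~\ref{lem:coset}, the pair $(0,h)$ cannot be brought
arbitrarily close to $(0,z)$. This contradicts (iii), so (iv) holds.

Assume (iv). By Theorem~\ref{thm:lie} and Lemma~\ref{lem:local}(a), the values of
a field in $\fL$ can be prescribed freely at finitely many distinct points.
Proposition~\ref{prop:exact} gives (i).
\end{proof}

\subsection{Relationship between UAP and UIP}

We now prove Theorem~\ref{thm:uap}.

\subsubsection{Necessity}

Say that a homeomorphism $\varphi$ of $\R^d$ \emph{scales $m_a$ by $\lambda$} if
\[
 \int\psi\circ\varphi^{-1}\,dm_a=\lambda\int\psi\,dm_a
 \qquad\text{for all }\psi\in C_c(\R^d).
\]
If homeomorphisms of $\R^d$ converge locally uniformly to a homeomorphism, then
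their inverses converge locally uniformly too. So if each of them scales $m_a$,
the limit scales $m_a$ by the limit of the factors.

Suppose $\dv_af=c$ almost everywhere. The same equation holds for the
mollifications of $f$ with kernels of integral one, so their time-$t$ flows
scale $m_a$ by $e^{ct}$, by Liouville's formula. Passing to the limit,
$\varphi_t^f$ scales $m_a$ by $e^{ct}$.

(a) Assume the $L^p$-UAP. Affine maps form a finite-dimensional, hence closed,
subspace of $L^p(K)$, so $\cF$ is non-linear. Suppose that $H\ne\R^d$ is
$\cF$-invariant and $0\ne h\in H$. Choose a linear map $F$ with $Fh\notin H$. On
a large ball, $F$ is an almost everywhere limit of elements of $\AF$.
Lemma~\ref{lem:coset} then gives $Fh\in H$, a contradiction. So $\cF$ is
primitive, and it has the exact UIP by Theorem~\ref{thm:uip}.

Suppose that $\dv_af=0$ for all $f\in\cF$, so that $\AF$ preserves $m_a$. Let
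$K$ be the closed unit ball, and choose $\varphi_n\in\AF$ tending to $0$ in
$L^p(K)$. For the ball $B_\delta$ of any radius $\delta>0$ about the origin,
\[
 m_a(B_\delta)\ge m_a\big(K\cap\varphi_n^{-1}(B_\delta)\big)\longrightarrow m_a(K).
\]
This is false for small $\delta$.

(b) Assume the uniform UAP. Orientation-preserving diffeomorphisms act
transitively on each $\Omega_N$, so the approximate UIP holds, and with it the
exact UIP. If every $\dv_af$ were constant, every smooth orientation-preserving
diffeomorphism would scale $m_a$. This fails for one that is the identity outside
a compact set and does not preserve $m_a$. \qed

\subsubsection{Sufficiency}

By Theorem~\ref{thm:uip}, the exact UIP allows us to apply
Theorem~\ref{thm:lie}. Note that $\fH_J\subseteq\fS_0$ and
$\fH_J^+\subseteq\fS_0^+$. If $\dv_ag$ is zero, or constant, for all $g\in\cG$,
then the same holds for all members of $\cF$, by taking limits in the sense of
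distributions.

(b) The hypothesis leaves only $\fL=\fX$. A smooth orientation-preserving
diffeomorphism $\Psi$ is smoothly isotopic to the identity: use
$(\Psi(tx)-\Psi(0))/t$, a translation, and the connectedness of the matrices with
positive determinant. So $\Psi$ is the time-one map of a smooth time-dependent
field. Freezing this field on short time intervals approximates $\Psi$, on any
compact set, by compositions of local flows of smooth fields. These are
approximable by Lemma~\ref{lem:flow}.

(a) Now $\fL$ is $\fX$, $\fS_a^+$ or $\fH_J^+$. We adapt the method of shrinking
cells and then moving them~\cite{LLS,RZ}, using one global dilation to do the
shrinking. Work in the coordinates of Lemma~\ref{lem:local}. It suffices to
approximate a continuous map $F:Q\to P$ on a closed box $Q\subset P$. Fix a
bounded open box $B\supset Q\cup F(Q)$ with $\overline B\subset P$. The maps we
construct send $Q$ into $B$, so $L^p$ convergence in these coordinates implies
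$L^p$ convergence in the original ones. Move the origin to the centre of $Q$.

Let $\varepsilon>0$. Choose disjoint closed boxes $Q_1,\dots,Q_N\subseteq Q$,
with centres $c_i$, that cover $Q$ up to measure $\varepsilon$ and on each of
which $F$ oscillates by at most $\varepsilon$. Choose distinct $z_i\in B$ with
$|z_i-F(c_i)|\le\varepsilon$. Since $d\ge2$, there is a path
$(c_i(t))_{i\le N}$, $0\le t\le1$, of tuples of distinct points of $B$ from
$(c_i)$ to $(z_i)$. Take $\lambda\in(0,1)$ so small that, for every $t$, the
boxes $c_i(t)+\lambda(Q_i-c_i)$ are disjoint, lie in $B$ and have diameter at
most $\varepsilon$.

First apply $y\mapsto\lambda y$, which on $Q$ is a flow map of $\fL$ by
Lemma~\ref{lem:local}(b). Next translate the boxes $\lambda Q_i$ through the
positions
\[
 sc_i+\lambda(Q_i-c_i)\subseteq sQ_i,\qquad\lambda\le s\le1,
\]
and then along the paths $c_i(t)$. They stay disjoint and inside $B$. Divide this
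motion into steps so short that, in each step, the convex hulls of the initial
and final positions of different boxes are disjoint. By
Lemma~\ref{lem:local}(a), each step is carried out on all the boxes by the
time-one map of a field in $\fL$ supported in $B$.

The composite map $\varphi$ sends $Q$ into $B$ and satisfies
$|\varphi-F|\le3\varepsilon$ on each $Q_i$. Hence
\[
 \|\varphi-F\|_{L^p(Q)}^p\le(3\varepsilon)^p|Q|
 +\varepsilon(\operatorname{diam}B)^p .
\]
By Lemma~\ref{lem:flow}, $\varphi$ is a uniform limit on $Q$ of elements of
$\AF$. Since $\varepsilon$ is arbitrary, the $L^p$-UAP follows. \qed

\subsection{Discussions and applications}

\subsubsection{Frozen weights}

\begin{proof}[Proof of Corollary~\ref{cor:frozen}]
Let $W_k$ be the columns of $W$ and $A_k$ the rows of $A$. The fields are
$\pm f_b$, where $f_b(x)=\sum_kW_k\sigma(A_k\cdot x+b_k)$. The family is
symmetric and translation invariant. Changing one bias changes $f_b$ by a bounded
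non-constant field, so the family is non-linear.

A closed subgroup $H$ is $\cF$-invariant if and only if
\begin{equation}\label{eq:frozen}
 \text{for each }k,\qquad W_k\in H^\circ\quad\text{or}\quad A_k\perp H .
\end{equation}
This condition is clearly sufficient. Conversely, suppose $t=A_k\cdot h\ne0$ for
some $h\in H$. Varying only $b_k$ in the relation $f_b(h)-f_b(0)\in H^\circ$
gives $W_k\in H^\circ$, because $\sigma(\cdot+t)-\sigma$ is not constant.

If $\rank W<d$, the range of $W$ satisfies~\eqref{eq:frozen}. If $\rank A<d$, so
does $\ker A$. If $A_k\cdot W_j=0$ for all $j\in I$ and $k\notin I$, where $I$ is
non-empty and proper, so does $\spn\{W_j\mid j\in I\}$. In each case the subspace
is non-zero and proper, so $\cF$ is not primitive.

Conversely, suppose that both ranks equal $d$ and that a proper non-zero $H$
satisfies~\eqref{eq:frozen}. Let $I=\{j\mid W_j\in H^\circ\}$. This set is proper
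because $\rank W=d$, and non-empty because $\rank A=d$. For $j\in I$ and
$k\notin I$, we have $A_k\cdot W_j=0$. So $AW$ is reducible.
Theorem~\ref{thm:uip} now gives the statement about UIP.

For UAP, note that
\[
 \dv_af_b(x)=\sum_k\psi_k(A_k\cdot x+b_k),\qquad
 \psi_k=(A_k\cdot W_k)\sigma'+(a\cdot W_k)\sigma .
\]
If $AW$ has zero diagonal, all the fields are divergence-free, and both forms of
UAP fail. Conversely, suppose that for some $a$ every $\dv_af_b$ is constant.
Varying $b_k$ shows that $\psi_k(\cdot+t)-\psi_k$ is constant for each $t$. So
$\psi_k''=0$ as a distribution, that is,
\[
 s^2\big(\ii(A_k\cdot W_k)s+a\cdot W_k\big)\hat\sigma(s)=0 .
\]
If $A_k\cdot W_k\ne0$, then $\supp\hat\sigma\subseteq\{0\}$, so $\sigma$ is
affine, contrary to the assumption. Hence $AW$ has zero diagonal.
Theorem~\ref{thm:uap} completes the proof.
\end{proof}

\subsubsection{Families with partial affine invariance}

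\begin{proof}[Proof of Corollary~\ref{cor:old}]
(a) The family is symmetric and translation invariant. Write $\mathbf e_j$ for
the standard basis vectors. Suppose the graph is not strongly connected. Then
some non-empty proper set $I$ of vertices has no arrow leaving it, and
$\spn\{\mathbf e_j\mid j\in I\}$ is $\cF$-invariant.

Suppose the graph is strongly connected. Let $H$ be invariant, and let $h\in H$
have $h_j\ne0$. If $j\to i$, then for suitable $f\in\cF$, $\lambda\in\R$ and $b$,
the field $x\mapsto f_i(\lambda x_j\mathbf e_j-b)\,\mathbf e_i$ belongs to $\cF$
and takes different values at $0$ and $h$. So $\mathbf e_i\in H^\circ$.
Repeating this along the arrows gives $H=\R^d$. Thus primitivity is equivalent
to strong connectivity, and Theorem~\ref{thm:uip} applies.

(b) A family containing all linear fields is primitive. Apply
Remark~\ref{rem:const} and Theorem~\ref{thm:uip}.
\end{proof}

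\subsubsection{The remaining assumptions}

None of the standing assumptions can be dropped from Theorem~\ref{thm:uip}.

\begin{example}[Symmetry]
Let $f(x)=x/\sqrt{1+|x|^2}$, and let $\cF$ consist of the translates of $f$. This
family is non-linear. It is primitive: if $H$ is invariant and $0\ne h\in H$,
then $f(x+nh)\to h/|h|$ gives $f(x)-h/|h|\in H^\circ$ for every $x$. But $f$ is
the gradient of a convex function, so no element of $\AF$ decreases any distance.
Hence UIP fails.
\end{example}

\begin{example}[Translation invariance]
The Lipschitz fields vanishing at the origin form a symmetric, non-linear,
primitive family. All its flows fix the origin.
\end{example}

\begin{example}[Global Lipschitz continuity]
The projective fields $Ax+b+(c\cdot x)x$, which are also the exception
in~\cite{CT}, form a symmetric, translation invariant, non-linear, primitive
family. Their local flows are linear-fractional, so they keep collinear points
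collinear.
\end{example}

Finally, the results are qualitative. They give no bound on the time or the
number of switches needed to interpolate a given data set.

\end{document}
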